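# The Critical Learning Rate for the Final Classifier of Cost-Sensitive Online Gradient Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cost-sensitive online gradient descent is analyzed through its mistakes on the training stream, but what it returns is its last weight vector. We determine how the balanced error of this vector depends on class imbalance for the algorithm CSOGD-II of Wang, Zhao, and Hoi. Examples are i.i.d., lie in the unit ball of arbitrary dimension, and are separable with margin $\gamma<1/2$. Negatives are $\rho\ge1$ times as likely as positives, and $\tau\ge1$ is the expected number of positive training examples. Writing the learning rate as $h/\rho$, we find an explicit critical value $h_c(\gamma)$, equal to $2\gamma/(1-\gamma)$ whenever $1/\gamma$ is an integer. For fixed $\gamma$ and $h$, the worst-case expected balanced error is $\Theta(1/\tau)$ if $h<h_c$, and $\Theta(\min\{1,\sqrt\rho/\tau\})$ if $h>h_c$, uniformly in $\rho$ and $\tau$. The sample size needed for a small fixed error therefore jumps from order $\rho$ to order $\rho^{3/2}$, although the average error of the iterates is $O(1/\tau)$ on both sides.

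**Index Terms**—Cost-sensitive classification; class imbalance; online gradient descent; last iterate; lower bounds

## 1 Introduction

Many data streams contain a rare class that matters as much as the common one. A standard response is to measure performance by balanced accuracy, and to multiply the loss on rare examples by the class ratio $\rho$. Wang, Zhao, and Hoi [14] developed this approach for online learning. Their algorithm CSOGD-II takes gradient steps on a class-weighted hinge loss, and its companion CSOGD-I uses uneven margins. For both, they bound the weighted sum of sensitivity and specificity attained during training.

These algorithms return their last weight vector. Section 5.7 of [14] tests this vector on held-out data and suggests using the method for large-scale batch training. The theorems of [14] do not cover this use. One would hope that the output is accurate as soon as enough rare examples have been seen, however many common examples accompany them.

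We find the exact learning rate at which this hope fails for CSOGD-II. Consider i.i.d. data in the unit ball, of unrestricted dimension and with margin $\gamma<1/2$. Write the learning rate as $\lambda=h/\rho$, and let $\tau\ge1$ be the expected number of positives. Define

$$
d(\gamma)=\max_{k\in\mathbb Z,\ 0\le k\le\gamma^{-2}}\Big\{\sqrt{(1-\gamma^2)(k-\gamma^2k^2)}-\gamma^2k\Big\},\qquad h_c(\gamma)=\frac1{d(\gamma)}. \tag{1}
$$

Our contributions are the following.

(i) For $h>h_c$, we construct distributions on which the output has expected balanced error $\Omega(\min\{1,\sqrt\rho/\tau\})$, and we prove a matching upper bound. The error can thus remain constant after $\sqrt\rho$ positive examples of a noiseless problem.

(ii) For $h<h_c$, we prove that the dependence on $\rho$ disappears: the worst-case error is $\Theta(1/\tau)$, without logarithmic factors.

(iii) We show that subsampling the negatives, which leaves the expected update unchanged, gives error $O(1/\tau)$ for every $h$.

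The constants in these statements depend only on $\gamma$ and $h$. We do not determine the rate at the single value $h=h_c$.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies them to the choice of algorithm, and Section 7 concludes.

## 2 Related Work and Background

Our question lies between cost-sensitive classification and the analysis of last iterates.

### 2.1 Cost-Sensitive Classification

The guarantees of [14], and of its second-order extension [16], concern cumulative performance. For batch learning, Aghbalou et al. [1] bound the balanced risk in terms of the size of the minority class. Large importance weights are known to make gradient steps overshoot [10], and An et al. [2] use stability arguments to explain why resampling can outperform reweighting. Our lower bound needs a further effect of reweighting: the many small steps on the majority class keep accurate time.

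### 2.2 Online Learning and Last Iterates

Online-to-batch conversions average or select among the iterates [5], or use sample compression [8]. For the last iterate on nonsmooth convex losses, see [9], [13], [15] and the recent refinements [4], [17]. The standard constant-step bounds contain a term proportional to the step size times the second moment of the gradient. In our setting that term is of order $h$, so it does not vanish as the sample grows. The fast last-iterate rates of [3], [12] require a smooth loss. To our knowledge, a threshold governing the dependence on class imbalance has not appeared in this literature.

We borrow several ideas. Proposition 1 is Novikoff's argument [11] with weights. Lemma 1 combines the deletion of non-updating examples, as in stable compression [8], with a covariance argument of the kind behind kinetic uncertainty relations [7]. Theorem 3 uses the suffix averages of [13], [15]. Training examples were used as gadgets to program gradient descent in [6].

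## 3 The Final Classifier of Cost-Sensitive Online Learning

### 3.1 Problem Formulation

Fix $0<\gamma<1/2$ and $\rho\ge1$. Examples $(x,y)\in\mathbb R^n\times\{-1,+1\}$ are i.i.d., with $\Pr(y=+1)=\pi:=1/(\rho+1)$. We describe an example by its label and the vector $z=yx$.

Given a unit vector $u$, call $z$ *admissible* if $\|z\|\le1$ and $u\cdot z\ge\gamma$. We assume that, for some $u$, the vector $z$ is admissible almost surely. The balanced error of $w$ is

$$
\operatorname{err}(w)=\tfrac12\Pr(w\cdot z\le0\mid y=+1)+\tfrac12\Pr(w\cdot z\le0\mid y=-1).
$$

Ties count as errors, but our lower bounds use only strict misclassification. For a sample of size $T$, put $\tau=\pi T$. We assume $\tau\ge1$ throughout.

### 3.2 Algorithm

CSOGD-II starts from $w_1=0$. Whenever $w_t\cdot z_t<1$, it adds $\lambda\rho z_t$ to $w_t$ if the example is positive, and $\lambda z_t$ if it is negative. It returns $w_{T+1}$. With $h=\lambda\rho$, we study

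$$
\mathcal E=\mathcal E(\gamma,h,\rho,T)=\sup\ \mathbb E\operatorname{err}(w_{T+1}),
$$

where the supremum is over all dimensions and all distributions as above.

Put $\mu=1/h$ and $v_t=w_{t+1}/h$. Give an example the *weight* $a=1$ if it is positive and $a=1/\rho$ if it is negative. Then $v_0=0$ and

$$
v_t=v_{t-1}+a_tz_t\,\mathrm I(v_{t-1}\cdot z_t<\mu). \tag{2}
$$

A round in which the indicator equals one is an *update*. Define the weighted error and the weighted update rate by

$$
R(v)=\mathbb E[a\,\mathrm I(v\cdot z\le0)],\qquad r(v)=\mathbb E[a\,\mathrm I(v\cdot z<\mu)].
$$

Then $R\le r$ and $\operatorname{err}(v)=R(v)/(2\pi)$. Finally, let

$$
\phi(v)=\frac{u\cdot v}{\gamma},\qquad K=\frac{2\mu+1}{\gamma^2}>4,\qquad \mathcal V=\{v:\|v\|^2\le(2\mu+1)\phi(v)\}.
$$

**Proposition 1.** *The set $\mathcal V$ contains $0$ and is preserved by updates. On it, $0\le\phi\le K$ and $\|v\|\le\gamma K$. From any starting point in $\mathcal V$, the total weight of all updates is at most $K$, and $\mathbb E\sum_{t\ge0}r(v_t)\le K$.*

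**Proof.** An update of weight $a$ increases $\phi$ by at least $a$. It increases $\|v\|^2$ by at most $2a\mu+a^2\le(2\mu+1)a$. This proves invariance. The bounds on $\phi$ and $\|v\|$ follow from $\gamma^2\phi(v)^2\le\|v\|^2\le(2\mu+1)\phi(v)$. The total weight is at most the total increase of $\phi$, and $r(v_t)$ is the conditional expectation of the update weight in round $t+1$. □

In particular, the iterates $v_0,\dots,v_{T-1}$ have average expected balanced error at most $K/(2\tau)$, for every $h$ and $\rho$.

**Remark.** Substituting $\gamma^2k=\sin^2\psi$, with $0\le\psi\le\pi/2$ an angle, turns the expression in (1) into

$$
\frac{\sqrt{1-\gamma^2}\,\sin2\psi+\gamma\cos2\psi}{2\gamma}-\frac12\ \le\ \frac{1-\gamma}{2\gamma}.
$$

Equality holds at $k=(1-\gamma)/(2\gamma^2)$, which is an integer when $1/\gamma$ is. In that case $h_c=2\gamma/(1-\gamma)$. The function $d$ is nonincreasing, so $h_c\sim2\gamma$ as $\gamma\to0$. Taking $k=1$ gives $d(\gamma)\ge1-2\gamma^2>1/2$.

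## 4 Theoretical Analysis of Balanced Error Bounds

### 4.1 Arbitrary Learning Rates

We first bound how much of the progress of a process can be concentrated in one prescribed round.

**Lemma 1.** *Let $(v_t)$ be a time-homogeneous Markov chain that almost surely changes state at most $S$ times. Suppose that $\phi(v_t)$ is nondecreasing and lies in $[0,K]$. Then, for $T\ge2S$,*

$$
\mathbb E[\phi(v_{T+1})-\phi(v_T)]\le 2K\sqrt S/T.
$$

**Proof.** Let $N_t$ count the changes in the first $t$ rounds, and let $p(v)$ be the probability of leaving $v$ in one round. If round $t$ makes no change, then $v_{T+1}$ is obtained from $v_{t-1}$ by $T+1-t$ fresh transitions. Without conditioning on round $t$, the same is true of $v_T$. Hence, for $1\le t\le T+1$,

$$
\mathbb E[\phi(v_{T+1})\mathrm I(v_t=v_{t-1})]=\mathbb E[\phi(v_T)(1-p(v_{t-1}))].
$$

Sum over $t$ and subtract the identity

$$
\mathbb E[\phi(v_T)(T+1-N_{T+1})]=\mathbb E[\phi(v_T)(T+1-N_T-p(v_T))].
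$$

With $M=N_T-\sum_{t=1}^Tp(v_{t-1})$, this gives

$$
\mathbb E[(\phi(v_{T+1})-\phi(v_T))(T+1-N_{T+1})]=\mathbb E[\phi(v_T)M].
$$

Since $M$ is a sum of martingale differences, $\mathbb EM^2\le\mathbb EN_T\le S$. The right side is therefore at most $K\sqrt S$. On the left, $T+1-N_{T+1}\ge T/2$. □

**Theorem 1.** *For every $h>0$, we have $\mathcal E\le K^{3/2}\sqrt\rho/\tau$.*

**Proof.** If $T<2\rho K$, then $\tau<2K$ and the bound exceeds one. Otherwise apply Lemma 1 with $S=\rho K$, as Proposition 1 allows. Then use $\mathbb ER(v_T)\le\mathbb Er(v_T)\le\mathbb E[\phi(v_{T+1})-\phi(v_T)]$ and divide by $2\pi$. □

### 4.2 Learning Rates Below the Critical Value

Assume now that $h<h_c$, that is, $\mu>d(\gamma)$. Set

$$
\theta=\min\Big\{\frac12,\ \frac{(\mu-d(\gamma))^2}{8K}\Big\}.
$$

Call an example *active at* $\bar v$ if $\bar v\cdot z<\mu$. Call $v'$ a *successor* of $\bar v$ if it can be reached from $\bar v$ by updates of total weight at most $\theta$, followed by at most one further update.

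The next lemma explains (1). Up to a small error, $d(\gamma)$ is the most that a chain of updates on previously inactive examples can take from the margin of another example.

**Lemma 2.** *Let $\rho\ge2/\theta$, and let $v'$ be a successor of $\bar v\in\mathcal V$. Suppose that $v$ is reached from $v'$ by updates, among which those on examples active at $\bar v$ have total weight at most $\theta$. Then $R(v)\le r(\bar v)$.*

**Proof.** Let $\Delta$ be the displacement from $\bar v$ along the whole path, and let $k$ count the positive updates on that path. By Proposition 1, $\|\Delta\|\le K$ throughout. An update adds at most $2a\,\Delta\cdot z+a^2$ to $\|\Delta\|^2$. We bound these contributions as follows.

- The terms $a^2$ sum to at most $k+K/\rho\le k+K\theta/2$.
- Before each update on the way to $v'$, we have $\|\Delta\|\le\theta$. These cross terms sum to at most $2\theta(\theta+1)\le3\theta$.
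- The cross terms of later updates on examples active at $\bar v$ sum to at most $2K\theta$.
- Every other update has $(\bar v+\Delta)\cdot z<\mu\le\bar v\cdot z$, so its cross term is negative.

At the end, therefore, $\|\Delta\|^2\le k+4K\theta$ and $u\cdot\Delta\ge\gamma k$. For an admissible $z$, split $z$ and $\Delta$ into components parallel and orthogonal to $u$. This gives

$$
-\Delta\cdot z\le\sqrt{1-\gamma^2}\sqrt{k+4K\theta-\gamma^2k^2}-\gamma^2k\le d(\gamma)+2\sqrt{K\theta}<\mu.
$$

The middle inequality also holds if $k>\gamma^{-2}$, since then $k-\gamma^2k^2<0$. Thus every example that is inactive at $\bar v$ satisfies $v\cdot z>0$. □

The extra update allowed in a successor may be on an active example. This freedom lets us restart the argument at the very round in which the hypothesis of Lemma 2 fails.

**Theorem 2.** *If $h<h_c(\gamma)$, then $\mathcal E\le C(\gamma,h)/\tau$ for all $\rho\ge1$ and $\tau\ge1$.*

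**Proof.** Theorem 1 covers $\rho<2/\theta$, so assume $\rho\ge2/\theta$. Let $F(v,n)$ be the expectation of $R$ after $n$ fresh examples, starting from $v$. Put

$$
\mathcal V_m=\{v\in\mathcal V:\phi(v)>K-m\theta\}.
$$

Updates of total weight greater than $\theta$ take a point of $\mathcal V_m$ into $\mathcal V_{m-1}$. We prove two statements by induction on $m$, with constants $C_m,D_m\ge1$ depending only on $m,K,\theta$:

- $(A_m)$: $F(v,n)\le C_m/n$ for all $v\in\mathcal V_m$ and $n\ge1$.
- $(B_m)$: $F(v',n)\le D_m\,r(\bar v)$ for all $n\ge0$, whenever $v'\in\mathcal V_m$ is a successor of $\bar v\in\mathcal V$.

The set $\mathcal V_0$ is empty, so we may take $C_0=D_0=1$.

*Proof of $(A_m)$.* Start from $v_0=v$. Let $\omega$ be the first round in which the total update weight exceeds $\theta$, or $n$ if there is no such round up to $n$.

If $\omega\le n/2$, then $v_\omega\in\mathcal V_{m-1}$, and $F(v_\omega,n-\omega)\le2C_{m-1}/n$.

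If $\omega>n/2$, let $\bar v$ minimize $r$ among $v_0,\dots,v_{\omega-1}$. Then $v_\omega$ is a successor of $\bar v$, and

$$
F(v_\omega,n-\omega)\le D_{m-1}r(\bar v)\le\frac{2D_{m-1}}n\sum_{t<\omega}r(v_t).
$$

The first inequality uses $(B_{m-1})$ if $\omega<n$, and Lemma 2 if $\omega=n$. The strong Markov property and Proposition 1 now give $(A_m)$ with $C_m=2C_{m-1}+2KD_{m-1}$.

*Proof of $(B_m)$.* Put $g=r(\bar v)$. If $ng>\theta/4$, then $(A_m)$ gives $F(v',n)\le4C_mg/\theta$.

Suppose that $ng\le\theta/4$, and start from $v_0=v'$. Below, "active" means active at $\bar v$. Let $\omega$ be the first round in which the total weight of updates on active examples exceeds $\theta$, with $\omega=\infty$ if there is none.

If $\omega>n$, Lemma 2 gives $R(v_n)\le g$. If $\omega=t\le n$, then $v_t$ lies in $\mathcal V_{m-1}$ and is a successor of $v_{t-1}$. Hence $(B_{m-1})$ yields

$$
F(v',n)\le g+D_{m-1}\,\mathbb E\sum_{t=1}^n r(v_{t-1})\,\mathrm I(\omega=t). \tag{3}
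$$

Let $\omega'$ be the first round in which the active negative examples received so far, whether or not they caused updates, have total weight greater than $\theta/2$. After $n$ rounds this weight has mean at most $\theta/4$ and variance at most $\theta/(4\rho)$. Chebyshev's inequality gives

$$
\Pr(\omega'\le n)\le\frac4{\rho\theta}.
$$

A fresh example is an active positive with probability at most $g$, and an active negative with probability at most $\rho g$. A negative can cause $\omega=t$ only if the earlier active updates have total weight in $(\theta/2,\theta]$. Since $\theta<1$, those updates are all negative, and so $\omega'<t$. Consequently,

$$
\Pr(\omega=t\mid\text{first }t-1\text{ examples})\le g+\rho g\,\mathrm I(\omega'<t).
$$

Apply Proposition 1 from time $0$ and from time $\omega'$. The expectation in (3) is then at most

$$
gK+\rho gK\Pr(\omega'\le n)\le gK(1+4/\theta).
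$$

This proves $(B_m)$ with $D_m=\max\{4C_m/\theta,\ 1+KD_{m-1}(1+4/\theta)\}$.

Finally, $0\in\mathcal V_m$ for $m=\lfloor K/\theta\rfloor+1$. For this $m$, statement $(A_m)$ gives $\mathcal E\le C_m/(2\pi T)=C_m/(2\tau)$. □

### 4.3 Polynomial Constants at Smaller Learning Rates

The constant obtained in Theorem 2 is at least exponential in $K/\theta$. It can be made polynomial if $h$ is a logarithmic factor below the threshold.

**Theorem 3.** *There is an absolute constant $C$ such that $h\le\gamma/(C\ln T)$ implies $\mathcal E\le C/(h\gamma^2\tau)$.*

**Proof.** We have $T\ge2$, and we take $C$ large enough that $\mu\ge4/\gamma$. Let $\ell_t(v)=a_t\max\{0,\mu-v\cdot z_t\}$ and $H(v)=\mathbb E\ell_t(v)$. For a vector $x$, put $x'=x+u/(2\gamma)$. Expanding the square in (2), and using $u\cdot z_t\ge\gamma$ and $a_t^2\le a_t$, gives

$$
\|v_t-x'\|^2-\|v_{t-1}-x'\|^2\le2\ell_t(x)-2\ell_t(v_{t-1}). \tag{4}
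$$

Let $n_0=\lfloor\epsilon\gamma^2T\rfloor$, where $\epsilon$ is a small absolute constant. If $n_0=0$, the claim is trivial for $C\ge1/\epsilon$. Otherwise, for $1\le n\le T$, put

$$
\eta_n=\tfrac12\min\{1,\sqrt{n_0/n}\},\qquad \bar H_n=\frac1n\sum_{t=T-n}^{T-1}H(v_t).
$$

On $\mathcal V$ the losses lie in $[0,L]$, where $L=4\mu/\gamma$. Set $Q=L\ln(2T^2)$, so that $\gamma^{-2}\le Q\le12\mu^2/C$.

A variable $X\in[0,L]$ satisfies $\mathbb Ee^{\pm\eta X/L}\le\exp((\pm\eta+\eta^2)\mathbb EX/L)$ for $0<\eta\le1$. Apply this conditionally in each round, and then use Markov's inequality and a union bound. With probability at least $1-1/T$, for all $n$,

$$
\begin{aligned}
\sum_{t=T-n+1}^T\ell_t(v_{T-n})&\le(1+\eta_n)nH(v_{T-n})+Q/\eta_n,\\
\sum_{t=T-n+1}^T\ell_t(v_{t-1})&\ge(1-\eta_n)n\bar H_n-Q/\eta_n.
\end{aligned} \tag{5}
$$

We work on this event. Summing (4) over all rounds with the zero-loss vector $x=\mu u/\gamma$, and using (5), gives $\bar H_T\le3\mu^2/(\gamma^2T)+4Q/n_0$.

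Summing (4) over the last $n$ rounds with $x=v_{T-n}$ gives $H(v_{T-n})\ge(1-2\eta_n)\bar H_n-3Q/(\eta_nn)$. Since $(n-1)\bar H_{n-1}=n\bar H_n-H(v_{T-n})$, we obtain

$$
\bar H_{n-1}\le\Big(1+\frac{2\eta_n}{n-1}\Big)\bar H_n+\frac{3Q}{\eta_nn(n-1)}.
$$

Iterate from $n=T$ down to $n_0+1$, using $\sum_{n>n_0}1/(\sqrt n\,(n-1))\le3/\sqrt{n_0}$. This yields

$$
n_0\bar H_{n_0}\le e^3(n_0\bar H_T+18Q)\le e^3(3\epsilon\mu^2+22Q).
$$

Choose $\epsilon$ small and $C$ large so that $n_0\bar H_{n_0}+Q\le\mu^2/64$.

Some $s\in[T-n_0,T-1]$ has $H(v_s)\le\bar H_{n_0}$. By (5), $\sum_{t=s+1}^T\ell_t(v_s)\le\mu^2/32$. Then (4) with $x=v_s$ gives $\|v_T-v_s\|\le1/\gamma+\mu/4\le\mu/2$. Any example misclassified by $v_T$ therefore has $v_s\cdot z\le\mu/2$, and

$$
R(v_T)\le\frac{2H(v_s)}\mu\le\frac{\mu}{32n_0}\le\frac{\mu}{16\epsilon\gamma^2T}.
$$

Divide by $2\pi$ and add the failure probability $1/T$. □

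## 5 Lower Bounds

Our construction uses an infrequent negative example as a clock. It causes order $\rho$ updates of weight $1/\rho$, so it keeps time with relative error of order $\rho^{-1/2}$. Shortly before training ends, the clock makes $k$ positive examples active. Their updates push another positive example across the decision boundary, too late for the error to be corrected.

### 5.1 The Configuration

Below, $z_b$ carries most of the negative class and $z_c$ is the clock. The clock activates $z_1,\dots,z_k$, and $z_*$ is the example that ends up misclassified. An extra example $z_0$ is needed only for large learning rates.

**Lemma 3.** *Let $0<\mu_0<d(\gamma)$. There is $\kappa\in(0,1)$, depending only on $\gamma$ and $\mu_0$, with the following property. For each $\mu\in(0,\mu_0]$ there are a unit vector $u$, admissible vectors $z_b,z_c,z_*,z_1,\dots,z_k$ with $1\le k\le\gamma^{-2}$, and a vector $z_0$ that is admissible or zero. With $v^\circ=z_0+\mu z_b/\|z_b\|^2$ and $\nu=\kappa^2/8$, they satisfy, for $1\le i\le k$:*

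*(a) $v^\circ\cdot z_c\le\mu-\kappa$, $\ v^\circ\cdot z_*\ge\mu+\kappa$, and $(v^\circ+z_1+\dots+z_k)\cdot z_*\le-\kappa$.*

*(b) The vectors $z_1,\dots,z_k$ are pairwise orthogonal, $\|z_i\|^2\ge\kappa$, $\ v^\circ\cdot z_i=\mu+\nu$, and $z_c\cdot z_i=-\chi$ for a common $\chi\ge\kappa$.*

*(c) The products $z_b\cdot z_c$, $z_b\cdot z_i$, and $z_0\cdot z_i$ are nonnegative. Moreover, $z_0\cdot z_b=0$, $\ z_0\cdot z_c\le0$, and $\|z_0\|^2\ge\mu+\kappa$ if $z_0\ne0$.*

**Proof.** Let $e_1,e_2,\dots$ be orthonormal, and put $\delta=\min\{1/8,(1-2\gamma)/3\}$.

*Case 1: $\mu\le\delta/8$.* Take any $\kappa\le\delta/8$. Let $k=1$, $u=(e_1+e_2+e_3+e_4)/2$, and

$$
\begin{gathered}
z_0=e_1,\qquad z_b=e_4,\qquad z_c=-\delta e_1+(1-\delta)e_2,\\
z_1=(\mu+\nu)e_1-\delta e_2+(1-2\delta)e_3,\qquad z_*=\tfrac\delta4e_1-\delta e_3+(1-2\delta)e_4.
\end{gathered}
$$

Each vector has $\ell_1$-norm at most one, and its inner product with $u$ is at least $(1-3\delta)/2\ge\gamma$. Here $v^\circ=e_1+\mu e_4$, and

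$$
v^\circ\cdot z_c=-\delta,\quad \tfrac\delta4\le v^\circ\cdot z_*\le\tfrac{3\delta}8,\quad z_1\cdot z_*\le-\tfrac\delta2,\quad z_c\cdot z_1\le-\delta(1-\delta).
$$

These inequalities give (a) and the bound on $\chi$. The other conditions are read off the coordinates.

*Case 2: $\delta/8<\mu\le\mu_0$.* Let $k$ attain the maximum in (1). Since $d(\gamma)>0$, we have $k\ge1$ and $\gamma^2k<1$. For small $\beta\in(0,\gamma)$, put $s=(1+\beta)(\gamma^2+\beta^2)/\gamma$, so that $s^2k<1$. With $E=e_1+\dots+e_k$, the vectors

$$
u=sE+\sqrt{1-s^2k}\,e_{k+1},\qquad u'=\frac{E-sk\,u}{\sqrt{k-s^2k^2}}
$$

are orthonormal. Let $z_0=0$ and

$$
\begin{gathered}
z_b=\gamma u+\beta e_{k+2},\qquad z_c=\gamma u-\beta e_{k+2}-\sqrt{1-\gamma^2-\beta^2}\,u',\\
z_*=su-\sqrt{1-s^2}\,u',\qquad z_i=\zeta e_i,\qquad \zeta=\frac{\mu+\nu}{\mu(1+\beta)}.
\end{gathered}
$$

We will choose $\kappa$ so that $\nu\le\beta\delta/8$. Then $1/(1+\beta)\le\zeta\le1$ and $u\cdot z_i=\zeta s\ge\gamma$. All the nonzero vectors are therefore admissible. Condition (c) holds because $z_b\cdot z_c=\gamma^2-\beta^2$ and $z_b\cdot z_i=\gamma\zeta s$. Direct calculation gives

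$$
v^\circ\cdot z_c=\mu-\frac{2\mu\beta^2}{\gamma^2+\beta^2},\qquad v^\circ\cdot z_*=\mu(1+\beta),\qquad v^\circ\cdot z_i=\mu+\nu,
$$

and

$$
\begin{aligned}
\sum_{i=1}^kz_i\cdot z_*&=-\zeta\Big(\sqrt{(1-s^2)(k-s^2k^2)}-s^2k\Big),\\
k\,z_c\cdot z_i&=-\zeta\Big(\sqrt{(1-\gamma^2-\beta^2)(k-s^2k^2)}-\gamma sk\Big).
\end{aligned}
$$

As $\beta\to0$, the last two expressions tend to $-d(\gamma)<-\mu_0$, uniformly over the allowed values of $\zeta$. Fix $\beta$ so small that both stay below $-\mu_0(1+\beta)$ by a fixed positive amount. Since $\mu>\delta/8$, conditions (a) and (b) then hold for all sufficiently small $\kappa$, uniformly in $\mu$.

Take $\kappa$ small enough for both cases. □

### 5.2 Learning Rates Above the Critical Value

**Theorem 4.** *For every $h>0$, we have $\mathcal E\ge1/(8\tau)$. Moreover, for every $h_0>h_c(\gamma)$ there is $c=c(\gamma,h_0)>0$ such that, for all $h\ge h_0$, $\rho\ge1$, and $\tau\ge1$,*

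$$
\mathcal E\ge c\,\min\{1,\sqrt\rho/\tau\}.
$$

**Proof.** For the first claim, take unit vectors $z,z'$ at angle $120^\circ$. Their bisector gives margin $1/2$. Let a positive example be $z'$ with conditional probability $1/(2\tau)$, and let all other examples be $z$. With probability at least $1/2$, the vector $z'$ never occurs in training. The output then misclassifies it and has balanced error $1/(4\tau)$.

For the second claim, apply Lemma 3 with $\mu_0=1/h_0$. All constants below depend only on $\gamma$ and $h_0$. The first claim covers bounded $\rho$ and bounded $\tau$, so we may assume that both exceed a sufficiently large constant.

*Step 1: the distribution.* Put

$$
\sigma=\nu/\chi\in[\kappa^2/8,\ \kappa/8],\qquad \varepsilon=A\,(1/\tau+1/\sqrt\rho),
$$

where the constant $A\ge8$ is chosen in Step 2. Define

$$
\begin{gathered}
t_0=\lceil(2\mu_0/\gamma^2+4)\rho\rceil,\qquad T_2=T-\lceil32k^2/\pi\rceil,\\
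q=\frac{(\sigma+2\varepsilon)\rho}{T_2-t_0},\qquad T_1=t_0+\Big\lfloor\frac{(\sigma-2\varepsilon)\rho}{q}\Big\rfloor.
\end{gathered}
$$

For large $\rho$ and $\tau$, we have

$$
\varepsilon\le\sigma/8,\qquad T_2-t_0\ge T/2,\qquad q\le1/\tau\le1/8,\qquad q(T-t_0)\le2\sigma\rho.
$$

Also $t_0\le T_1\le T_2$ and $T_2-T_1\le4\varepsilon T/\sigma+1$. Hence

$$
\pi(T-T_1)=O(1+\tau/\sqrt\rho). \tag{6}
$$

The negative examples are $z_c$, with probability $q$, and $z_b$, with probability $1-\pi-q$. The positive example $z_*$ has probability $1/(8(T-T_1))\le\pi/2$. The remaining positive mass is divided equally among $z_1,\dots,z_k$ and, if it is nonzero, $z_0$. Each of these receives at least $\pi/(4k)$.

*Step 2: reaching $v^\circ$.* Let $G_1$ be the event that the first $t_0$ examples satisfy two conditions:

- They include exactly one positive, namely $z_0$, if $z_0\ne0$, and no positive otherwise.
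- They include at most $4t_0/\tau$ copies of $z_c$.

The first condition has probability at least $e^{-t_0/\rho}/(2k)$, since $1-\pi\ge e^{-1/\rho}$ and $t_0\pi\ge2$. Given the first, Markov's inequality shows that the second has probability at least $1/2$. Thus $\Pr(G_1)=\Omega(1)$.

Assume $G_1$. By (c), the example $z_0$, if present, causes an update. Therefore

$$
v_{t_0}=z_0+\alpha z_b+(j/\rho)z_c
$$

for some $\alpha\ge0$ and $0\le j\le4t_0/\tau$.

No update so far decreases $v\cdot z_b$, and each update on $z_b$ increases it by at least $\gamma^2/\rho$. At least $t_0/2-1\ge\mu\rho/\gamma^2+1$ copies of $z_b$ occur, so $v_{t_0}\cdot z_b\ge\mu$. Updates on $z_b$ stop once this margin is reached. It follows that

$$
\mu-j/\rho\le\alpha\|z_b\|^2\le\mu+1/\rho.
$$

Since $\|z_b\|\ge\gamma$, we obtain $\|v_{t_0}-v^\circ\|\le(2j+1)/(\gamma\rho)=O(1/\tau+1/\rho)$, with a constant independent of $A$. Choose $A$ so large that

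$$
\|v_{t_0}-v^\circ\|<\kappa\varepsilon. \tag{7}
$$

*Step 3: the clock.* Let $j_t$ count the copies of $z_c$ in rounds $t_0+1,\dots,t$. Let $G_2$ be the event that:

- each of $j_{T_1},j_{T_2},j_T$ is within $\varepsilon\rho$ of its mean;
- $z_*$ does not occur in rounds $T_1+1,\dots,T$;
- each of $z_1,\dots,z_k$ occurs in rounds $T_2+1,\dots,T$.

The three counts have variance at most $\rho$. The three conditions therefore fail with probabilities at most $3/A^2$, $1/8$, and $ke^{-8k}$, respectively. So $\Pr(G_2)\ge1/2$, and $G_2$ is independent of $G_1$. On $G_2$,

$$
j_{T_1}\le(\sigma-\varepsilon)\rho,\qquad j_{T_2}\ge(\sigma+\varepsilon)\rho,\qquad j_T\le(2\sigma+\varepsilon)\rho. \tag{8}
$$

*Step 4: the trajectory.* On $G_1\cap G_2$, we show by induction that, for $t_0\le t\le T$,

$$
v_t=v^\circ+\xi_t+\sum_{i\in I_t}z_i,\qquad \xi_t=v_{t_0}-v^\circ+(j_t/\rho)z_c,
$$

where the sets $I_t\subseteq\{1,\dots,k\}$ increase with $t$ and are empty for $t\le T_1$. By (7) and (8), $\|\xi_t\|\le2\sigma+2\varepsilon<\kappa$. At a state of this form, Lemma 3 has the following consequences.

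- The examples $z_b$ and $z_0$ (if present) are inactive, by (c) and Step 2.
- The example $z_c$ is active, by (a) and $z_c\cdot z_i<0$.
- For $i\in I_t$, the example $z_i$ is inactive, since $v_t\cdot z_i\ge\mu+\nu+\kappa-\|\xi_t\|>\mu$.
- For $i\notin I_t$, the margin $v_t\cdot z_i$ differs from $\mu+\chi(\sigma-j_t/\rho)$ by less than $\kappa\varepsilon$. By (8), $z_i$ is inactive if $t\le T_1$ and active if $t\ge T_2$.
- The example $z_*$ is inactive while $I_t$ is empty, by (a). It does not occur after round $T_1$.

This proves the induction step and shows that $I_T=\{1,\dots,k\}$. Condition (a) now gives $v_T\cdot z_*\le-\kappa+\|\xi_T\|<0$. With probability $\Omega(1)$, therefore,

$$
\operatorname{err}(v_T)\ge\frac1{16\pi(T-T_1)},
$$

and (6) completes the proof. □

Theorems 1, 2, and 4 together give our main result.

**Corollary 1.** *Fix $0<\gamma<1/2$ and $h\ne h_c(\gamma)$. Uniformly over $\rho\ge1$ and $\tau\ge1$,*

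$$
\mathcal E=\begin{cases}\Theta(1/\tau)&\text{if }h<h_c(\gamma),\\[2pt] \Theta(\min\{1,\sqrt\rho/\tau\})&\text{if }h>h_c(\gamma).\end{cases}
$$

*The constants depend only on $\gamma$ and $h$. For each $h_0>h_c(\gamma)$, they can be chosen uniformly over $h\ge h_0$.*

**Remark.** A distribution with margin $1/4$ also has every smaller margin, and $h_c(1/4)=2/3$. Hence the lower bound of Theorem 4 holds with an absolute constant for all $\gamma\le1/4$ and $\lambda\ge1/\rho$.

## 6 Application to the Choice of Algorithm

### 6.1 Learning Rates

The experiments of [14] run CSOGD-II with $\lambda=0.1$ regardless of the imbalance. Since $h_c<2$, this choice is above the threshold for every $\gamma<1/2$ once $\rho\ge20$. Our bounds are worst-case and do not contradict the benchmark results reported there.

The analysis of [14] instead takes $\lambda=\|w\|/\sqrt{\rho^2S_p+S_n}$, where $S_p$ and $S_n$ count positive and negative updates. Consider the zero-loss comparator $w=u/\gamma$. Proposition 1 gives $S_p+S_n/\rho^2\le K$, so any such rate satisfies $h^2\ge1/(1+2/h)$, or $h\ge\sqrt2-1$. For $\gamma\le1/6$ this exceeds $h_c\le2/5$. The rule itself depends on the sample and is not covered by Theorem 4, but every fixed rate in this range is covered.

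### 6.2 Subsampling and Uneven Margins

Define *subsampled CSOGD-II* by changing the update on an active negative example: it adds $\lambda\rho z$ with probability $1/\rho$ and does nothing otherwise. Its expected update equals that of CSOGD-II. The algorithm CSOGD-I of [14] adds $\lambda z$ when a positive example has $w\cdot z<\rho$, or a negative example has $w\cdot z<1$.

**Corollary 2.** *Under the assumptions of Section 3.1, and for every $\lambda>0$, the output of subsampled CSOGD-II has expected balanced error at most $K^{3/2}/\tau$. The same holds for CSOGD-I with $K$ replaced by $(2\rho/\lambda+1)/\gamma^2$, which is at most $3/\gamma^2$ when $\lambda\ge\rho$.*

**Proof.** Use $v=w/h$ for the first algorithm and $v=w/\lambda$ for the second. Every update then has unit weight, and the update thresholds are at most $\mu$ and $\rho/\lambda$, respectively. The proof of Proposition 1 shows that $0\le\phi\le K$ and that there are at most $K$ updates. In both cases, the expected increase of $\phi$ in one round from $v$ is at least $R(v)$. If $T\ge2K$, apply Lemma 1 with $S=K$ and divide by $2\pi$. Otherwise $\tau<K$ and the bound is trivial. □

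## 7 Conclusion

We have shown how far the online guarantee of CSOGD-II extends to the classifier that it returns. On separable i.i.d. data with fixed margin $\gamma<1/2$ and fixed $h=\lambda\rho$, the rate $1/\tau$ carries over uniformly in the imbalance when $h<h_c(\gamma)$. Above that value, the worst case over all dimensions requires a factor of order $\sqrt\rho$ more data. Subsampling the negatives removes this factor.

The rate at $h=h_c$ and the sharp dependence of the constants on $\gamma$ near the threshold are not settled here. Nor have we determined the threshold in a fixed dimension, or extended Theorem 2 to nonseparable data.
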